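# Debiased Inference on Long-Term Treatment Effects for Every Copula: Sharp Conditions and Simultaneous Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Manzanares, Park, and Qi (2026) describe violations of surrogacy by a copula and propose a debiased estimator of the long-term average treatment effect. They prove asymptotic normality for bounded outcomes when the copula is a Fréchet–Hoeffding bound or meets a smoothness condition that excludes the Gaussian, Clayton, and Gumbel copulas near independence. We strengthen this theory in three ways. First, we characterize the copulas for which $n^{-1/4}$ nuisance rates permit root-$n$ estimation. Second, when a continuous surrogate moves the surrogacy score monotonically, we prove asymptotic normality and efficiency for every copula, under a derivative rate condition whose order cannot be improved. Third, we prove a functional central limit theorem and obtain one confidence band that covers all stochastically monotone copulas at once. The first and third results allow unbounded outcomes.

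## 1 Introduction

Earnings, wealth, and survival are often observed years after an experiment has ended. The surrogate index of Athey et al. (2025) recovers the average treatment effect (ATE) on such an outcome from two samples. One records treatment and short-term surrogates, and the other records the surrogates and the outcome. The method rests on the assumption of Prentice (1989) that treatment and outcome are independent given surrogates and covariates. The two samples cannot test this assumption.

Fan, Manzanares, Park, and Qi (2026), henceforth FMPQ, replace independence by a conditional copula $C$ and identify the ATE $\tau_C$ for every $C$. Their limit theory is narrower than their identification result. It requires a bounded outcome, and it covers the two Fréchet–Hoeffding bounds (their Theorem 4.1) and copulas with bounded mixed derivatives up to order three (their Theorem 5.1). The latter condition fails for every Gaussian copula whose Kendall's tau is nonzero and below $1/2$ in absolute value. The theory is also pointwise in $C$, whereas a sensitivity analysis examines many copulas.

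This paper makes three contributions. First, we find the condition on $C$ that is necessary and sufficient for $n^{-1/4}$ nuisance rates to deliver root-$n$ estimation, and we call such copulas regular. The Gaussian, Clayton, Gumbel, Frank, and Plackett copulas are regular, as are both bounds. For a regular copula the debiased estimator is asymptotically normal and efficient, even with censored or heavy-tailed outcomes. For any other copula, those nuisance rates alone do not allow any estimator to attain the root-$n$ rate.

Second, we remove all conditions on the copula. Suppose that the outcome is bounded, the data distribution is mildly smooth, and one continuous surrogate moves the surrogacy score monotonically. Then the same estimator is asymptotically normal and efficient for every $C$, provided that the product of the errors in levels and in first derivatives is $o_P(n^{-1/2})$. A lower bound shows that this product is the right order.

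Third, we prove weak convergence of the estimator as a process indexed by an infinite-dimensional class that contains all stochastically monotone copulas. A multiplier bootstrap then gives a band of width $O_P(n^{-1/2})$. The band stays valid when the copula family and its parameter are chosen after seeing the data.

The moment function we use is that of FMPQ, rewritten so that it is defined for every copula. Cross-fitting follows Chernozhukov et al. (2018), and Chen and Ritzwoller (2023) give the efficiency theory under surrogacy. Dorn et al. (2025), Semenova (2025), and Ji et al. (2023) study inference on related worst-case bounds. Escanciano and Gazzei (2026) debias functionals of conditional distributions, including conditional L-functionals. The difficulty here is that the weight of the L-functional depends on an estimated score, possibly discontinuously. He and Li (2026) give pointwise bands for copula sensitivity curves with ordinal outcomes. Chen, Chen, and Gao (2025) use a nonvanishing gradient, and a product of level and gradient errors, for functionals with a single threshold. We use the same two ingredients for arbitrary Lipschitz functions. Our lower bounds use the structure-agnostic formulation and random-sign mixtures of Balakrishnan et al. (2023).

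Section 2 gives the setup, and Section 3 derives the bias of the moment function. Section 4 treats a given copula, and Section 5 treats simultaneous inference. Section 6 concludes. Proofs are in the appendices.

## 2 Setup and Identification with a Known Copula

Let $W\in\{0,1\}$ be the treatment, $Y$ the long-term outcome, $S$ the surrogates, $X$ the covariates, and $V=(S,X)$. The label $P\in\{E,O\}$ indicates the experimental or the observational sample, with indicators $1_E$ and $1_O$. We observe $Z=(P,V,1_EW,1_OY)$ and write $\mathbb E_E$ for expectation given $P=E$. Define

$$e(x)=\mathbb E_E[W\mid X=x],\qquad \rho(v)=\mathbb E_E[W\mid V=v],\qquad \varphi(v)=\mathbb E[1_E\mid V=v].$$

Here $\rho$ is the surrogacy score. Put $\alpha=1-\rho$, $r=\varphi/(1-\varphi)$, $w=1/\{e(1-e)\}$, and $\varphi_0=\mathbb E1_E$. Let $F(\cdot|v)$, $Q(\cdot|v)$, and $\mu(v)$ be the distribution function, left-continuous quantile function, and mean of $Y$ given $V=v$ and $P=O$. We usually suppress $v$.

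**Assumption 2.1 (Design).** The observations $Z_1,\dots,Z_n$ are i.i.d. Given $X$ and $P=E$, the treatment is independent of the potential outcomes and potential surrogates. Given $V$, the label $P$ is independent of $Y$. The functions $e,\rho,\varphi$ take values in $I=[\epsilon,1-\epsilon]$ for some $\epsilon\in(0,1/2)$.

**Assumption 2.2 (Outcome).** Fix $\gamma\in[0,3/2)$ and let $\omega(u)=\{u(1-u)\}^{-\gamma}$. There is $M\ge1$ such that, for every $v$, $|\mu(v)|\le M$ and $Q(\cdot|v)$ is locally absolutely continuous on $(0,1)$ with $Q'(u|v)\le M\omega(u)$.

Growth conditions of this kind are classical for L-statistics (Shorack, 1972). A density bounded below on a bounded interval, as in FMPQ, gives $\gamma=0$. With bounded location and scale, normal errors give $\gamma=1$, and Student errors with $\nu>2$ degrees of freedom give $\gamma=1+1/\nu$. Censoring at zero preserves the assumption.

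A copula need not be differentiable everywhere, so we fix versions of its derivatives:

$$C_1(u,a)=\limsup_{k\to\infty}k\{C(u+\tfrac1k,a)-C(u,a)\},\qquad C_2(u,a)=\limsup_{k\to\infty}k\{C(u,a+\tfrac1k)-C(u,a)\}.$$

At $u=1$ we use the left quotient. Both functions are Borel with values in $[0,1]$. Moreover, $C_1$ is nondecreasing in $a$, and $C_2$ is nondecreasing in $u$. Let $K(u,a)=C(u,a)-ua$ and $K_2(u,a)=C_2(u,a)-u$. For any $F$ with a finite mean, define

$$g(F,a)=\int_0^1Q(u)\{1-C_1(u,a)\}\,du=(1-a)\mu+\int K(F(y),a)\,dy. \tag{2.1}$$

Both expressions equal $\mathbb E[Q(U)1\{U'>a\}]$ for $(U,U')\sim C$, the second by Hoeffding's covariance formula. Write $g=g(F,\alpha)$. The weighted surrogate indices of FMPQ are $g/\rho$ and $(\mu-g)/(1-\rho)$.

**Lemma 2.1 (FMPQ, Theorem 3.1).** *Let Assumption 2.1 hold, let $Y$ be integrable, and let $C$ be a copula of $(Y,W)$ given $V$ and $P=E$. Then the ATE in the experimental population is*

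$$\tau_C=\mathbb E_E[w(g-e\mu)].$$

We use this formula to define $\tau_C$ for every copula.

## 3 Orthogonal Moment Function and Debiased Estimator

Define

$$d(F,a)=\mu-\int K_2(F(y),a)\,dy,\qquad h(Y;F,a)=\int\{1-C_1(F(y),a)\}\{F(y)-1(Y\le y)\}\,dy,$$

and write $d$ and $h$ for their values at $a=\alpha$. Let $m_1=\mathbb E_E[g|X]/e$, $m_0=\mathbb E_E[\mu-g|X]/(1-e)$, and $b=m_1/e+m_0/(1-e)$. Set

$$\psi_C=1_E\big[w\{g-e\mu+d\,(W-\rho)\}-b\,(W-e)\big]+1_O\,rw\{h-e\,(Y-\mu)\},$$

and $\xi_C=(\psi_C-1_E\tau_C)/\varphi_0$. For continuous outcomes and the copulas that FMPQ consider, $\xi_C$ is their moment function with terms collected.

Split the sample into a fixed number of folds of equal size. On the complement of each fold, fit $\hat e,\hat\rho,\hat\varphi$ with values in $I$, a conditional distribution function $\hat F$, and functions $\hat m_0,\hat m_1$. All other hatted quantities are obtained by substitution. With $\bar\varphi=n^{-1}\sum_i1_{E,i}$, let

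$$\hat\tau_C=\frac1{n\bar\varphi}\sum_{i=1}^n\hat\psi_C(Z_i),\qquad \hat\xi_C=\frac{\hat\psi_C-1_E\hat\tau_C}{\bar\varphi}.$$

Expectations of fitted functions hold the training data fixed, and conditions on them apply to each fold. The norm $\|\cdot\|$ is the $L^2$ norm, which also integrates over $u\in(0,1)$ for functions of $(u,V)$. We write $\lesssim$ for inequality up to a constant that depends only on the constants in the assumptions.

Let $\delta_e,\delta_\rho,\delta_\varphi$ be the $L^2$ errors of $\hat e,\hat\rho,\hat\varphi$, and let

$$\Delta=\int|\hat F-F|\,dy,\qquad \delta_F=\|\Delta\|,\qquad \delta_m=\|\hat m_0-m_0\|+\|\hat m_1-m_1\|.$$

**Lemma 3.1 (Bias).** *For any copula and any outcome distribution for which the terms are integrable,*

$$\Big|\varphi_0^{-1}\mathbb E\hat\psi_C-\tau_C-\mathbb E_E[\hat w(R_1+R_2+R_3)]\Big|\lesssim\delta_\varphi\delta_F+\delta_e\delta_m,$$

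*where*

$$\begin{aligned}
R_1&=-\int\{C(F,\hat\alpha)-C(\hat F,\hat\alpha)-C_1(\hat F,\hat\alpha)(F-\hat F)\}\,dy,\\
R_2&=-\int\{C(F,\alpha)-C(F,\hat\alpha)-C_2(F,\hat\alpha)(\alpha-\hat\alpha)\}\,dy,\\
R_3&=(\hat\alpha-\alpha)\int\{C_2(F,\hat\alpha)-C_2(\hat F,\hat\alpha)\}\,dy.
\end{aligned}$$

In particular, $\mathbb E\xi_C=0$. Each remainder is integrated over the outcome, which is why pointwise smoothness of $C$ is unnecessary.

## 4 Inference for a Given Copula

### 4.1 Regular Copulas

Write $\mathrm{TV}$ for total variation.

**Definition 4.1 (Regular Copula).** Given $\gamma$, a copula is *regular* if for each compact interval $J\subset(0,1)$ there is $L<\infty$ such that, for all $a,a'\in J$,

$$\text{(R1)}\quad \mathrm{TV}\{C_1(\cdot,a)\}\le L,\qquad\qquad \text{(R2)}\quad\int_0^1|C_2(u,a)-C_2(u,a')|\,\omega(u)\,du\le L|a-a'|.$$

We call $C$ *stochastically monotone* if it is concave in each argument separately, or convex in each argument separately. The Gaussian, Clayton, Gumbel, Frank, and Plackett families have this property (Joe, 2014). For such a copula, (R1) holds with $L=1$, and the difference inside (R2) has constant sign. Hence $C$ is regular exactly when $a\mapsto\mathbb E[\Omega(U)\mid U'=a]$ is locally Lipschitz, where $\Omega'=\omega$.

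**Example 4.1 (Families of Copulas).** Bounds below are for $a$ in a compact interval.

(i) For the Gaussian copula with correlation $\vartheta\in[-1,1]$, this regression function is
$$\mathbb E\,(\Omega\circ\Phi)\big(\vartheta\Phi^{-1}(a)+\sqrt{1-\vartheta^2}\,N\big),$$
with $N$ standard normal. Since $(\Omega\circ\Phi)'(z)\lesssim e^{z^2/4}$, the family is regular with one constant $L$ for all $\vartheta$. This includes both Fréchet–Hoeffding bounds.

(ii) For the Clayton copula with $\vartheta>0$,
$$\partial_a\log C_2=-\frac{(1+\vartheta)x}{a(1+x)},\qquad x=a^\vartheta(u^{-\vartheta}-1).$$
For the Gumbel copula, with $y=-\log a$ and $z=y/(y^\vartheta+|\log u|^\vartheta)^{1/\vartheta}$,
$$\partial_y\log C_2=1-z^{\vartheta-1}+(\vartheta-1)(1-z^\vartheta)/y.$$
Both expressions are bounded by a multiple of $1-u$, and concavity gives $C_2\le u/a$. Thus $|\partial_aC_2|\lesssim u(1-u)$, which implies (R2).

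(iii) Suppose that $\partial_uC_1$ and the $a$-derivative of the copula density are bounded, as in Assumption 5.2(ii) of FMPQ. Then (R1) holds. Integrating the density from either end gives $|\partial_aC_2|\lesssim u(1-u)$, so (R2) holds. This covers the Frank and Plackett copulas.

(iv) The uniform distribution on $[0,\frac12]^2\cup[\frac12,1]^2$ is stochastically monotone but not regular.

### 4.2 Asymptotic Theory

**Assumption 4.1 (Common Rates).** The errors $\delta_e,\delta_\rho,\delta_\varphi,\delta_F,\delta_m$ are $o_P(1)$, and $\delta_\varphi\delta_F+\delta_e\delta_m=o_P(n^{-1/2})$.

Let $\ell(u|V)=\int_{Q(u)}^{\hat Q(u)}\{F(y)-u\}\,dy\ge0$ be the excess check loss of $\hat Q(u|V)$. Define

$$\ell_C=\mathbb E\int\ell(u|V)\,|C_1(du,\hat\alpha)|,\qquad \delta_d=\Big\|\int|C_2(\hat F,\hat\alpha)-C_2(F,\hat\alpha)|\,dy\Big\|.$$

**Assumption 4.2 (Quantile Rates).** $\delta_d=o_P(1)$ and $\ell_C+\delta_\rho\delta_d=o_P(n^{-1/2})$.

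This is an $n^{-1/4}$ condition on the quantiles that $C$ weights. For continuous $\hat Q$, the integral in $\delta_d$ equals $\int|\hat Q-Q|\,C_2(du,\hat\alpha)$. It is always at most $D=\sup_u|\hat Q-Q|$. If $F$ has a density bounded by $M$, then $\ell\le M(\hat Q-Q)^2/2$. In that case, under (R1), $\delta_\rho+\|D\|=o_P(n^{-1/4})$ is sufficient.

For arbitrary copulas we use a different assumption. Write $V=(T,V_-)$, where $T\in[0,1]$ is one coordinate of $S$. Let $p(t|v_-)$ be its conditional density in the experimental population. A dot denotes differentiation in $t$.

**Assumption 4.3 (Monotone Score and Derivative Rates).**

(i) $\gamma=0$, and each $F(\cdot|v)$ has a density $f$ whose total variation on $\mathbb R$ is at most $M$.

(ii) $\rho$ is absolutely continuous in $t$, and $p\ge1/M$. For all $u$ and $v_-$, the functions $p$, $1/\dot\rho$, and $Q'(u|t,v_-)$ of $t$ have supremum norm and total variation at most $M$.

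(iii) $\hat\rho$ is absolutely continuous in $t$, and $\hat Q$ is absolutely continuous in $u\in[0,1]$. The errors
$$\kappa_0=\|\hat\rho-\rho\|+\|\hat Q-Q\|,\qquad \kappa_1=\kappa_0+\|\dot{\hat\rho}-\dot\rho\|+\|\hat Q'-Q'\|$$
satisfy $\kappa_1=o_P(1)$ and $\kappa_0\kappa_1=o_P(n^{-1/2})$.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, and 4.1 hold, together with one of the following:*

*(a) $C$ is regular, Assumption 4.2 holds, and $\delta_\rho=o_P(n^{-1/4})$;*

*(b) $C$ is an arbitrary copula, and Assumption 4.3 holds.*

*Then*

$$\sqrt n(\hat\tau_C-\tau_C)=\frac1{\sqrt n}\sum_{i=1}^n\xi_C(Z_i)+o_P(1)\rightsquigarrow N(0,\mathbb E\xi_C^2), \tag{4.1}$$

*and $n^{-1}\sum_i\hat\xi_C(Z_i)^2\to_P\mathbb E\xi_C^2$. Moreover, $\xi_C$ is the efficient influence function of $\tau_C$ in the nonparametric model for $Z$.*

Joint normality for finitely many copulas follows from (4.1).

**Remark 4.1.** Derivative rates can be obtained from any $L^2$ learner. Suppose Assumption 4.3(i)–(ii) holds, $\rho$ has $\beta\ge2$ uniformly bounded derivatives in $t$, $Q$ has as many in $u$, and $\kappa_0=O_P(n^{-\lambda})$. Project $\hat\rho(\cdot,v_-)$ onto the $I$-valued splines, and $\hat Q(\cdot|v)$ onto the nondecreasing splines, of order $\beta$ and mesh $n^{-\lambda/\beta}$.

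These convex sets contain approximations of the truth with errors $O(n^{-\lambda})$ in level and $O(n^{-\lambda+\lambda/\beta})$ in derivative. Projection is nonexpansive, so the inverse inequality for splines gives $\kappa_0=O_P(n^{-\lambda})$ and $\kappa_1=O_P(n^{-\lambda+\lambda/\beta})$ for the projected fits. Assumption 4.3(iii) then holds if $\lambda>\beta/(4\beta-2)$. This threshold is $1/3$ at $\beta=2$ and decreases to $1/4$.

### 4.3 Sharpness of the Conditions

We now give the estimator a reference law $\mathbb P_0$ whose nuisance functions are within $\delta$ of the truth. Consider laws that satisfy Assumptions 2.1 and 2.2 and have outcome densities bounded by $M$. Let $\mathcal N(\mathbb P_0,\delta)$ contain those that share $e$ and the law of $(P,V)$ with $\mathbb P_0$ and satisfy $|\rho-\rho_0|\le\delta$ and $|Q-Q_0|\le\delta$ everywhere. Define

$$\mathcal R_n(C,\delta)=\sup_{\mathbb P_0}\ \inf_{\tilde\tau}\ \sup_{\mathbb P\in\mathcal N(\mathbb P_0,\delta)}\mathbb E_{\mathbb P}|\tilde\tau-\tau_C(\mathbb P)|,$$

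where the infimum is over all estimators. Define $\mathcal R_n(C,\delta,\delta')$ in the same way, with all laws also satisfying Assumption 4.3(i)–(ii), $|\dot\rho-\dot\rho_0|\le\delta'$, and $|Q'-Q_0'|\le\delta'$.

**Theorem 4.2.**

*(i) Fix $\gamma$. A copula $C$ is regular if and only if $\mathcal R_n(C,\delta_n)=O(n^{-1/2})$ for all $\epsilon$, all $M$, and all sequences $\delta_n=o(n^{-1/4})$.*

*(ii) Let $\epsilon=1/8$ and let $M$ be a sufficiently large constant. Suppose that $0<\delta_n\le\delta_n'\le\delta_n^{1/2}$ and that $\sqrt n\,\delta_n\delta_n'$ is unbounded. Then there is a fixed copula $C$ for which $\sqrt n\,\mathcal R_n(C,\delta_n,\delta_n')$ is unbounded.*

Thus no estimator can dispense with regularity in Theorem 4.1(a), or tolerate a product of larger order in Theorem 4.1(b), without further assumptions. This is so even when $e$ and $\varphi$ are known.

### 4.4 Comparison with Theorems 4.1 and 5.1 in FMPQ

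Under the conditions of their Theorem 5.1, (R1) and (R2) hold on $I$, which is all that the proof of (4.1) uses. Also $\ell_C\lesssim\|\hat Q-Q\|^2$ and $\delta_d+\delta_F\lesssim\|\hat Q-Q\|$. Their rate conditions, with the overlap and consistency used in their proof, therefore imply ours.

FMPQ also allow $g,\mu,d$ to be fitted separately, say by $\tilde g,\tilde\mu,\tilde d$. This changes the bias by $O\{\delta_\varphi(\|\tilde g-\hat g\|+\|\tilde\mu-\hat\mu\|)+\delta_\rho\|\tilde d-\hat d\|\}$, which their product conditions make negligible. Our proof of case (a) is pointwise in $v$, so there the copula may depend on $v$ as long as $L$ does not. Case (a) thus contains their Theorem 5.1.

The containment is strict, because FMPQ require $\partial_uC_1$ to be bounded. For the Gaussian copula, with $z_u=\Phi^{-1}(u)$ and $s=\sqrt{1-\vartheta^2}$,

$$\partial_uC_1(u,a)=-\frac{\vartheta}{s}\exp\Big\{\frac{z_u^2}2-\frac{(z_a-\vartheta z_u)^2}{2s^2}\Big\},$$

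which is unbounded when $0<\vartheta^2<1/2$. As $u\to0$, $1-C_1$ has order $u^\vartheta$ for the Clayton copula and $|\log u|^{1-\vartheta}$ for the Gumbel copula. Their condition therefore also excludes Clayton copulas with $0<\vartheta<1$ and Gumbel copulas with $\vartheta>1$.

For the worst-case bounds, case (a) extends their Theorem 4.1 to unbounded outcomes. It places rates on $\hat\rho$ and $\hat Q$ separately, where they place one on the composite quantile. It does not cover their binary case.

**Remark 4.2 (Discrete Outcomes).** Suppose that $C$ has a Lipschitz gradient on $[0,1]\times I$, and that $F$ and $\hat F$ are arbitrary distributions on a fixed bounded interval. Then $\sum_j|R_j|\lesssim\int(\hat F-F)^2dy+(\hat\rho-\rho)^2$ and $|\hat d-d|+|\hat h-h|\lesssim\Delta+|\hat\rho-\rho|$. By Lemma B.1, (4.1) holds under Assumptions 2.1 and 4.1 whenever $\mathbb E\int(\hat F-F)^2dy+\delta_\rho^2=o_P(n^{-1/2})$.

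## 5 Simultaneous Inference over Copulas

**Definition 5.1.** Let $\mathcal C(L)$ be the set of copulas that satisfy (R1) on $I$ and, for every $u$,

$$\sup_{a\in I}|K_2(u,a)|+\mathrm{TV}_I\{K_2(u,\cdot)\}\le L\,u(1-u).$$

Every stochastically monotone copula belongs to $\mathcal C(4/\epsilon)$. Indeed, $C_2(u,\cdot)$ is then monotone with integral $u$, so $C_2\le u/\epsilon$ and $1-C_2\le(1-u)/\epsilon$ on $I$.

For $\theta\ge0$, let

$$B_\theta(F)=\operatorname*{ess\,sup}_{u:\,Q'(u|V)>0}\ \{u(1-u)\}^{-\theta}\,\big|u-1\{Y\le Q(u|V)\}\big|.$$

**Assumption 5.1 (Form of the Estimators).** With probability tending to one:

(i) $\hat F$ satisfies Assumption 2.2.

(ii) If $\gamma\ge1$, then $\mathbb E B_\theta(\hat F)^q\le M$ for some fixed $\theta\in(\gamma-1,1/2)$ and $q>2$.

(iii) $\hat m_1(x)=\int\hat g(v)\,\hat\nu_1(dv|x)$ and $\hat m_0(x)=\int(\hat\mu-\hat g)(v)\,\hat\nu_0(dv|x)$. The signed kernels $\hat\nu_j$ do not depend on $C$ and have total absolute mass at most $M$.

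Part (ii) limits how thin the fitted tails may be. The true $F$ has such a moment for some $q>2$. Part (iii) asks that one set of smoothing weights be used for all copulas.

**Theorem 5.1.** *Let $\mathcal C\subset\mathcal C(L)$ be a Borel set in the uniform metric, for example the set of all stochastically monotone copulas. Let Assumptions 2.1, 2.2, and 5.1 hold, and let Assumptions 4.1 and 4.2 hold uniformly over $\mathcal C$. Assume one of the following:*

*(a) (R2) holds on $I$ with one constant for all $C\in\mathcal C$, and $\delta_\rho=o_P(n^{-1/4})$;*

*(b) $\rho(V)$ has a density bounded by $M$, and $\sup_v|\hat\rho-\rho|=o_P(n^{-1/4})$.*

*Then the expansion (4.1) holds uniformly over $\mathcal C$, and*

$$\{\sqrt n(\hat\tau_C-\tau_C)\}_{C\in\mathcal C}\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal C),$$

*where $\mathbb G$ is a tight centered Gaussian process with covariance $\mathbb E[\xi_C\xi_{C'}]$.*

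*Let $\zeta_i$ be independent standard normal multipliers and let $\eta\in(0,1)$. Let $\hat c$ be the $(1-\eta)$ quantile, given the data, of $\sup_{C\in\mathcal C}|n^{-1/2}\sum_i\zeta_i\hat\xi_C(Z_i)|$. If $\mathbb E\xi_C^2>0$ for some $C\in\mathcal C$, then*

$$\mathbb P\big(|\hat\tau_C-\tau_C|\le\hat c/\sqrt n\ \text{ for all }C\in\mathcal C\big)\to1-\eta.$$

Case (a) covers the entire Gaussian sensitivity curve, including both worst-case bounds. Case (b) covers all stochastically monotone copulas, whether regular or not. On the coverage event, for every $\mathcal C'\subset\mathcal C$, the identified set $\{\tau_C:C\in\mathcal C'\}$ lies in

$$\Big[\inf_{C\in\mathcal C'}\hat\tau_C-\hat c/\sqrt n,\ \ \sup_{C\in\mathcal C'}\hat\tau_C+\hat c/\sqrt n\Big].$$

The set $\mathcal C'$ may depend on the data.

**Remark 5.1.** The uniform version of Assumption 4.2 can be checked without reference to the copula. On $\mathcal C(L)$ the integrals $\int\{u(1-u)\}^{-1/2}C_2(du,a)$ are uniformly bounded. Hence

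$$\sup_C\ell_C\le L\,\mathbb E\sup_u\ell(u|V),\qquad \sup_C\delta_d\lesssim\Big\|\sup_u\sqrt{u(1-u)}\,|\hat Q-Q|\Big\|.$$

The main step in the proof is an entropy bound. Bivariate monotone functions have $L^2$ entropy at least of order $\eta^{-2}$ at scale $\eta$ (Gao and Wellner, 2007), which is too large for the usual Donsker theorems. Lemma C.1 shows that integrating out one argument, even against an observation-specific weight, reduces the entropy to at most order $\eta^{-3/2}\log(1/\eta)$.

## 6 Concluding Remarks

The smoothness that debiased inference needs from the copula depends on how well the nuisance functions are estimated. With $n^{-1/4}$ rates alone, regularity is necessary and sufficient. With a monotone surrogacy score and derivative rates, no smoothness is needed. Under stochastic monotonicity, inference can be made simultaneous.

Two questions remain open. Discrete outcomes are covered here only for smooth copulas, one at a time. The lower bounds also leave room for higher-order estimators that exploit further smoothness of the nuisance functions.

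## Appendix A: Proof of Lemma 3.1

Let $\bar h=\mathbb E[\hat h\mid V,P=O]=\int\{1-C_1(\hat F,\hat\alpha)\}(\hat F-F)\,dy$, and let $R=\hat g+\bar h+\hat d(\hat\alpha-\alpha)-g$. For any integrable $\chi$ we have $\mathbb E[1_O\,r\chi(V)]=\varphi_0\mathbb E_E\chi(V)$. Writing $\hat r/r=1+(\hat r/r-1)$ gives

$$\varphi_0^{-1}\mathbb E\hat\psi_C=\mathbb E_E[\hat wR]+\mathbb E_E[\hat w(g-\hat e\mu)-\hat b(e-\hat e)]+\mathbb E_E\big[(\hat r/r-1)\,\hat w\{\bar h-\hat e(\mu-\hat\mu)\}\big].$$

The last term is $O(\delta_\varphi\delta_F)$, because $|\bar h|\le\Delta$ and $|\hat\mu-\mu|\le\Delta$. For the middle term, use $\hat w(g-\hat e\mu)=g/\hat e-(\mu-g)/(1-\hat e)$ and $\tau_C=\mathbb E_E[m_1-m_0]$. Conditioning on $X$ shows that it equals

$$\tau_C+\mathbb E_E\Big[(e-\hat e)\Big\{\frac{m_1-\hat m_1}{\hat e}+\frac{m_0-\hat m_0}{1-\hat e}\Big\}\Big]=\tau_C+O(\delta_e\delta_m).$$

Finally,

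$$R=\{\hat g+\bar h-g(F,\hat\alpha)\}+\{g(F,\hat\alpha)-g+d(F,\hat\alpha)(\hat\alpha-\alpha)\}+\{\hat d-d(F,\hat\alpha)\}(\hat\alpha-\alpha).$$

By (2.1) and $\hat\mu-\mu=\int(F-\hat F)\,dy$, these three terms are $R_1$, $R_2$, and $R_3$. ∎

## Appendix B: Proofs for Section 4

### B.1 Technical Lemmas

By overlap, the pooled, experimental, and observational laws of $V$ have bounded densities with respect to one another. Assumption 2.2 gives $|Q(u)|\lesssim\{u(1-u)\}^{-\theta}$ for each $\theta>\max(\gamma-1,0)$. Hence $\mathbb E[|Y|^q\mid V]$ is bounded for some $q>2$. Also, $u(1-u)\omega(u)$ is square integrable.

For Borel $\chi\ge0$ with $\chi(0)=\chi(1)=0$, the substitution $y=Q(u)$ gives

$$\int\chi(F(y))\,dy=\int_0^1\chi(u)Q'(u)\,du. \tag{B.1}$$

With $\sigma=1-C_1$, the same substitution gives, for any locally absolutely continuous $Q$,

$$\begin{aligned}h(Y;F,a)={}&\int_0^1\sigma(u,a)\big[u-1\{Y\le Q(u)\}\big]Q'(u)\,du\\&-\sigma(0,a)\{Q(0+)-Y\}_++\sigma(1,a)\{Y-Q(1-)\}_+.\end{aligned} \tag{B.2}$$

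Since $C_1$ is monotone in $a$ and integrates to $a$,

$$\int_0^1|C_1(u,a)-C_1(u,a')|\,du=|a-a'|. \tag{B.3}$$

**Lemma B.1.** *Let Assumptions 2.1 and 4.1 hold, and let $\mathbb E[Y^2|V]$ be bounded. Suppose that $d$ is bounded, $\|\hat d-d\|+\|\hat h-h\|=o_P(1)$, and $\mathbb E_E[\hat w(R_1+R_2+R_3)]=o_P(n^{-1/2})$. Then*

$$\|\hat\psi_C-\psi_C\|=o_P(1),\qquad \mathbb E[\hat\psi_C-\psi_C]=o_P(n^{-1/2}). \tag{B.4}$$

*Moreover, (4.1) holds and the variance estimator is consistent. If the hypotheses hold uniformly over a set of copulas, so does (B.4).*

*Proof.* By (2.1), (B.3), and Cauchy–Schwarz, $|\hat g-g|\lesssim\Delta+|\hat\alpha-\alpha|^{1/2}$. The function $\psi_C$ is linear in $(g,\mu,d,m_0,m_1,h,Y)$, with coefficients that are bounded and Lipschitz in $(e,\rho,\varphi)$. Each true component has a bounded second moment given $V$. This proves the first claim in (B.4). The second follows from Lemma 3.1.

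Let $\mathbb G_k$ be the empirical process of fold $k$, which has size $n_k$. Then

$$\bar\varphi\sqrt n(\hat\tau_C-\tau_C)=\frac{\varphi_0}{\sqrt n}\sum_i\xi_C(Z_i)+\sum_k\sqrt{\frac{n_k}n}\,\mathbb G_k(\hat\psi_C-\psi_C)+\sum_k\frac{n_k}{\sqrt n}\,\mathbb E[\hat\psi_C-\psi_C]. \tag{B.5}$$

By (B.4) and the conditional Chebyshev inequality, the last two sums are $o_P(1)$. The conditional Markov inequality gives $n^{-1}\sum_i(\hat\xi_C-\xi_C)^2(Z_i)=o_P(1)$, and variance consistency follows. ∎

**Lemma B.2.** *Let Assumptions 2.1 and 2.2 hold, with $\delta_F+\delta_\rho=o_P(1)$. Uniformly over copulas that satisfy (R1) on $I$ with a given $L$, we have $\mathbb E|R_1|\le\ell_C$ and $\|\hat h-h\|=o_P(1)$.*

*Proof.* Under (R1), $C_1(\cdot,a)$ is right-continuous on $[0,1)$ and left-continuous at 1. Thus

$$C(x,a)-C(x',a)-C_1(x',a)(x-x')=\int|x-u|\,1\{x\wedge x'<u\le x\vee x'\}\,C_1(du,a).$$

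Put $x=F(y)$ and $x'=\hat F(y)$. The indicator equals one exactly on the half-open interval of $y$ between $Q(u)$ and $\hat Q(u)$. Integrating over $y$ gives $|R_1|\le\int\ell(u|V)\,|C_1(du,\hat\alpha)|$.

Next, $|\hat h-h|\le\Delta+H$, where

$$H=\int|C_1(\hat F,\hat\alpha)-C_1(F,\alpha)|\;|F(y)-1(Y\le y)|\,dy\le|Y|+\mathbb E[|Y|\mid V].$$

The right side lies in $L^q$ with $q>2$, so it suffices to prove $\mathbb EH=o_P(1)$. Given $V$, the second factor in $H$ has mean $2F(1-F)$.

Fix $\eta>0$. The set $\{y:|\hat F-F|>\eta\}$ has length at most $\Delta/\eta$. Let $o_\eta(u)\le1$ be the oscillation of $C_1(\cdot,\hat\alpha)$ on $[u-\eta,u+\eta]$, so that $\int o_\eta\le2L\eta$. By (B.1), (B.3), and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E[H|V]&\lesssim\frac\Delta\eta+\int\big\{o_\eta(u)+|C_1(u,\hat\alpha)-C_1(u,\alpha)|\big\}\,u(1-u)\omega(u)\,du\\&\lesssim\frac\Delta\eta+\sqrt{L\eta}+|\hat\alpha-\alpha|^{1/2}.\end{aligned}$$

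Take expectations, let $n\to\infty$, and then let $\eta\to0$. ∎

### B.2 Proof of Theorem 4.1

Parts 1 and 2 verify the hypotheses of Lemma B.1. Part 3 proves efficiency.

**Part 1: Regular copulas.** The function $C_2(u,\cdot)$ takes values in $[0,1]$ and has integral $u$, so $\int_0^1|K_2(u,a)|\,da\le2u(1-u)$. Hence $\int|K_2(u,a)|\,\omega\,du$ is bounded on average over $a\in I$. Together with (R2), this gives

$$\sup_{a\in I}\int|K_2(u,a)|\,\omega(u)\,du\lesssim1. \tag{B.6}$$

By (B.1), $d$ is bounded and $d(F,\cdot)$ is Lipschitz on $I$ with constant $ML$. Writing $C(u,\alpha)-C(u,\hat\alpha)$ as an integral of $C_2$ and applying (R2) gives $|R_2|\le ML(\hat\alpha-\alpha)^2/2$. Also $\mathbb E|R_3|\le\delta_\rho\delta_d$ and $\|\hat d-d\|\le\delta_d+ML\delta_\rho$. Lemma B.2 handles $R_1$ and $\hat h$.

**Part 2: Arbitrary copulas.** Now $Y$ and $d$ are bounded. Any absolutely continuous $x$ on $[0,1]$ satisfies

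$$\sup x^2\le\int x^2+2\int|xx'|. \tag{B.7}$$

Thus $D=\sup_u|\hat Q-Q|$ satisfies $\mathbb ED^2\lesssim\kappa_0\kappa_1$. Since $\delta_d\le\|D\|\lesssim\kappa_1$, we obtain $\mathbb E|R_3|\lesssim\kappa_0\kappa_1$.

*Part 2-1: The term $R_1$.* Use $R_1=\hat g+\bar h-g(F,\hat\alpha)$, and substitute $y=\hat Q(u)$ in $\bar h$. Outside the range of $\hat Q$, the function $|\hat F-F|$ is at most $MD$ and is nonzero on a set of length at most $2D$. Hence

$$|R_1|\le2MD^2+\int_0^1\big|\hat Q-Q-\{F(\hat Q)-u\}\hat Q'\big|\,du.$$

Because $f(Q)Q'=1$ almost everywhere, the expression inside the absolute value equals

$$Q'\int_Q^{\hat Q}\{f(Q)-f(y)\}\,dy-\{F(\hat Q)-u\}(\hat Q'-Q').$$

The first term is bounded by $MD$ times the variation of $f$ on $[Q(u)-D,Q(u)+D]$. That variation integrates over $u$ to at most $2M^2D$. The second term is bounded by $M|\hat Q-Q|\,|\hat Q'-Q'|$. Therefore $\mathbb E|R_1|\lesssim\kappa_0\kappa_1$.

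*Part 2-2: The term $R_2$.* Fix $u$ and $v_-$. Let $k=C(u,\cdot)$, $k'=C_2(u,\cdot)$, and $x(t)=\alpha-\hat\alpha$. Define

$$A(t)=k(\alpha)-k(\hat\alpha)-k'(\hat\alpha)x,\qquad J(t)=\int_{\hat\alpha}^{\alpha}\{k(a)-k(\hat\alpha)\}\,da.$$

The chain rule $\partial_tk(\hat\alpha)=k'(\hat\alpha)\dot{\hat\alpha}$ holds almost everywhere for a Lipschitz $k$, any bounded version $k'$, and an absolutely continuous $\hat\alpha$ (Serrin and Varberg, 1969). Therefore

$$\dot J=\{k(\alpha)-k(\hat\alpha)\}\dot\alpha-k'(\hat\alpha)\dot{\hat\alpha}\,x=A\dot\alpha+k'(\hat\alpha)\,x\dot x,\qquad |J|\le x^2/2.$$

By Assumption 4.3(ii), $\Theta(t)=p\,Q'(u|t,v_-)/\dot\alpha$ is bounded and of bounded variation, uniformly in $(u,v_-)$. Integration by parts and (B.7) give

$$\Big|\int_0^1A\,Q'p\,dt\Big|=\Big|\int_0^1\Theta\,dJ-\int_0^1\Theta\,k'(\hat\alpha)\,x\dot x\,dt\Big|\lesssim\int_0^1(x^2+|x\dot x|)\,dt.$$

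The weight $\hat w$ depends only on $X$, so it is constant in $t$. Integrate over $u$ and $V_-$, using (B.1) and $p\ge1/M$. This gives $|\mathbb E_E[\hat wR_2]|\lesssim\kappa_0\kappa_1$, with a constant that does not depend on $C$.

*Part 2-3: Consistency of $\hat h$ and $\hat d$.* The indicators $1\{Y\le Q(u)\}$ and $1\{Y\le\hat Q(u)\}$ differ only on $\{u:|Q(u)-Y|\le D\}$, which has length at most $2MD$. By (B.2) and (B.3),

$$|\hat h-h|\lesssim D+\int|\hat Q'-Q'|\,du+|\hat\alpha-\alpha|.$$

Thus $\|\hat h-h\|\lesssim\kappa_1$.

For Borel $\chi:[0,1]\to[0,1]$, write $p=(p/\dot\alpha)(\dot{\hat\alpha}+\dot x)$. The product $\chi(\hat\alpha)\dot{\hat\alpha}$ is the derivative of $\int_0^{\hat\alpha}\chi$. Integrating it by parts against $p/\dot\alpha$ gives the first of the following bounds, and taking $\hat\alpha=\alpha$ gives the second:

$$\mathbb E_E\chi(\hat\alpha)\lesssim\int_0^1\chi+\kappa_1,\qquad \mathbb E_E\chi(\alpha)\lesssim\int_0^1\chi. \tag{B.8}$$

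Choose a Lipschitz function $G:[0,1]^2\to[0,1]$ with $\iint|C_2-G|\le\eta$. Applying (B.8) to $\chi=|C_2-G|(u,\cdot)$ for each $u$ yields

$$\mathbb E|d(F,\hat\alpha)-d|\lesssim\eta+\kappa_1+\mathrm{Lip}(G)\,\delta_\rho.$$

Since $\eta$ is arbitrary and $d(F,\cdot)$ is bounded, $\|d(F,\hat\alpha)-d\|=o_P(1)$. Finally, $\|\hat d-d(F,\hat\alpha)\|\le\delta_d=o_P(1)$.

**Part 3: Efficiency.** Let $d\mathbb P_\lambda=(1+\lambda s)\,d\mathbb P$, where $s(Z)$ is bounded with mean zero. Along this path, $e$, $\rho$, and $\varphi$ move by $O(\lambda)$ uniformly, and $|F_\lambda-F|\lesssim|\lambda|F(1-F)$. For small $\lambda$, $F_\lambda$ is obtained by applying to $F$ an increasing bijection of $[0,1]$ with slopes in $[1/2,2]$. Hence $Q_\lambda'\lesssim\omega$.

Apply Lemma 3.1 with $\mathbb P_\lambda$ as the true law and the nuisance functions of $\mathbb P$ as the estimates. The two product terms are $o(\lambda)$. So are the expectations of the three remainders:

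- By (B.1), $C(\cdot,\alpha)$ is differentiable at $F(y)$ for almost every $y$ with $0<F(y)<1$. The integrand of $R_1/\lambda$ is dominated by a multiple of $F(1-F)$, so dominated convergence applies.
- In case (a), $R_2=O(\lambda^2)$. In case (b), $\alpha(V)$ has a density by (B.8). Thus, for each $u$, $C(u,\cdot)$ is differentiable at $\alpha(V)$ almost surely, and dominated convergence applies to $R_2/\lambda$.
- The monotone function $C_2(\cdot,\alpha)$ is continuous almost everywhere, so the integral in $R_3$ tends to zero. Domination is immediate in case (b). In case (a), the integrand is at most $|K_2(2F,\alpha)|+2F$ where $F\le1/4$, a symmetric bound holds near one, and (B.6) applies.

It follows that $\mathbb E_{\mathbb P_\lambda}[\psi_C-1_E\tau_C(\mathbb P_\lambda)]=o(\lambda)$. On the other hand, $\mathbb E_{\mathbb P_\lambda}[\psi_C-1_E\tau_C]=\lambda\varphi_0\mathbb E[\xi_Cs]$. Hence

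$$\tau_C(\mathbb P_\lambda)-\tau_C=\lambda\,\mathbb E[\xi_Cs]+o(\lambda).$$

Bounded scores are dense among mean-zero square-integrable functions, so $\xi_C$ is the efficient influence function. ∎

### B.3 Proof of Theorem 4.2

**Part 1: Sufficiency in (i).** Use $(n\varphi_0)^{-1}\sum_i\hat\psi_C(Z_i)$ with the nuisance functions of $\mathbb P_0$. Its variance is $O(1/n)$. By Lemma 3.1, Lemma B.2, and Part 1 of Section B.2, its bias is $O(\delta_n^2)$. Both bounds are uniform over the laws considered.

**Part 2: A mixture bound.** Let $X$ be constant, let $V=(T,T')$ be uniform on $[0,1]^2$, and let $\varphi=1/2$. Any choice of $(F,\alpha)$ is compatible with the copula and with the independence conditions of Assumption 2.1. To see this, generate $(Y,W)$ given $V$ from $C$. Then draw each potential pair $(S(j),Y(j))$, independently of treatment, from the resulting law given $W=j$.

Take pairs $(F^\pm,\alpha^\pm)$ that depend on $V$ only through $T$, and let $\mathbb P_0$ use their average $(F^0,\alpha^0)$. In each application below, either $F^+=F^-$ is constant in $V$, or $\alpha^+=\alpha^-$ is constant in $V$.

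Divide the range of $T'$ into $N$ equal cells. In each cell, use the plus pair on one half and the minus pair on the other, with the order decided by an independent fair sign. All $2^N$ resulting laws have the same $e$ as $\mathbb P_0$. For them and for $\mathbb P_0$, we have $\mathbb E_E[(\rho-e)\mu]=0$. By (2.1), their common ATE differs from that of $\mathbb P_0$ by

$$\Gamma=\frac1{2e(1-e)}\,\mathbb E\int\{K(F^+,\alpha^+)+K(F^-,\alpha^-)-2K(F^0,\alpha^0)\}\,dy.$$

When no two observations share a cell, the mixture of these sample laws coincides with $\mathbb P_0^n$. Their total variation distance is therefore at most $n^2/N$. Taking $N\ge2n^2$, Le Cam's two-point inequality shows that every estimator has risk at least $|\Gamma|/4$ under one of these laws or under $\mathbb P_0$.

**Part 3: Necessity in (i).** Suppose that $C$ is not regular. We construct perturbations of size $\delta^{(k)}$ with $|\Gamma_k|\ge k(\delta^{(k)})^2$, using $M=3$ and a fixed $\epsilon$.

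*Failure of (R1) on $J$.* The variation of $C_1(\cdot,a)$ is the supremum of $|\int C(u,a)\zeta''(u)\,du|$ over $\zeta\in C_c^\infty(0,1)$ with $|\zeta|\le1$. Each such $\zeta$ equals $\{(\zeta_0+\zeta)/2\}^2-\{(\zeta_0-\zeta)/2\}^2$, where $\zeta_0$ is a smooth cutoff equal to one on its support. Hence there are $a_k\in J$ and $\chi_k\in C_c^\infty(0,1)$ with $|\chi_k|\le1$ and $|\int C(u,a_k)(\chi_k^2)''\,du|\ge k$.

Set $\alpha^\pm=a_k$ and $F^\pm(y)=y\pm\delta\chi_k(y)$ on $[0,1]$. For small $\delta$, the densities lie in $[1/2,3/2]$ and the quantiles move by at most $\delta$. Changing variables shows that

$$\delta\mapsto\int_0^1C(y+\delta\chi_k(y),a_k)\,dy$$

is smooth near zero, with derivatives that depend continuously on $C(\cdot,a_k)$ in the supremum norm. Its second derivative at zero is $\int C(u,a_k)(\chi_k^2)''\,du$. This is immediate for a smooth function in place of $C(\cdot,a_k)$, and follows in general by approximation. Any sufficiently small $\delta^{(k)}$ therefore works.

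*Failure of (R2) on $J$.* Let $J'\subset(0,1)$ be a compact interval that contains $J$ in its interior. Put

$$\Delta^2_{a,t}(u)=C(u,a+t)-2C(u,a)+C(u,a-t).$$

We claim that $t^{-2}\int|\Delta^2_{a,t}|\,\omega$ is unbounded over $a\pm t\in J'$. Suppose instead that it is bounded by $L$. For every measurable $s$ with $|s|\le1$, the continuous function $a\mapsto\int K(u,a)s(u)\omega(u)\,du$ then has second differences at most $Lt^2$ in absolute value. It therefore has an $L$-Lipschitz derivative. By duality, the quotients $q_{a,t}=\{K(\cdot,a+t)-K(\cdot,a)\}/t$ satisfy

$$\int|q_{a,t}-q_{a',t'}|\,\omega\le L(|a-a'|+t+t').$$

So they converge in $L^1(\omega)$ as $t\downarrow0$. Since $q_{a,t}(u)+u$ is monotone in $u$, they also converge almost everywhere, and the limit is $K_2(\cdot,a)$. This gives (R2) on $J$, a contradiction.

Choose $a_k$ and $t_k$ for which the ratio is at least $k$. Set $\alpha^\pm=a_k\pm t_k$ and $\delta^{(k)}=t_k$. Let $F^+=F^-$ have mean zero and

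$$Q'=\{2+s\operatorname{sign}(\Delta^2_{a_k,t_k})\}\,\omega,\qquad s\in\{-1,1\}.$$

Then $1\le Q'\le3\omega$. For one choice of $s$, $|\int\Delta^2_{a_k,t_k}Q'|\ge\int|\Delta^2_{a_k,t_k}|\,\omega\ge kt_k^2$, as required.

*Conclusion.* In both cases $\Gamma_k$ is bounded, since $|K|\le\min(u,1-u)$. Thus $n_k=\lceil k^{-1}(\delta^{(k)})^{-4}\rceil\to\infty$. Moreover, $\delta^{(k)}=o(n_k^{-1/4})$ and $\sqrt{n_k}\,|\Gamma_k|\ge\sqrt k$. Pass to a subsequence along which $n_k$ increases strictly. Set $\delta_{n_k}=\delta^{(k)}$, and set $\delta_n=0$ for other $n$. By Part 2, $\sqrt n\,\mathcal R_n(C,\delta_n)$ is unbounded.

**Part 4: Proof of (ii).** Let $\mathbb B$ be the Banach space of Lipschitz functions $k$ on $[0,1]$ with $k(0)=k(1)=0$, normed by $\|k'\|_\infty$. For $k$ in its unit ball, $C(u,a)=ua+u(1-u)k(a)$ is a copula, with density $1+(1-2u)k'(a)$.

Let $F^\pm$ be uniform on $[0,1]$, let $j=2\lceil\delta_n'/\delta_n\rceil$, and put

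$$\alpha^0(t)=\frac14+\frac t2,\qquad \alpha^\pm=\alpha^0\pm\frac{\delta_n}{100}\{\sin(2\pi j\alpha^0)\}_+.$$

Then $|\dot\alpha^\pm-1/2|\le\delta_n'/7\le1/7$ and $\mathrm{TV}(\dot\alpha^\pm)\lesssim j^2\delta_n\le16$. The laws of Part 2 therefore belong to the required neighborhood.

The gap $\Gamma_n(k)$ is a bounded linear functional on $\mathbb B$. The function $k(a)=\sin(2\pi ja)/(2\pi j)$ has norm one, and

$$k(a+x)+k(a-x)-2k(a)=-\frac{\sin(2\pi ja)\{1-\cos(2\pi jx)\}}{\pi j}.$$

Our perturbation $x$ vanishes where the sine is negative, and $2\pi jx\le1$. Hence $|\Gamma_n(k)|\gtrsim j\delta_n^2\ge\delta_n\delta_n'$. The operator norms of $\sqrt n\,\Gamma_n$ are thus unbounded. By the uniform boundedness principle, $\sqrt n\,\Gamma_n(k)$ is unbounded for one fixed $k$ in the unit ball. Part 2 completes the proof. ∎

## Appendix C: Proofs for Section 5

### C.1 Technical Lemma

Let $\mathcal A$ be the set of Borel functions $A:(0,1)\times I\to[-1,1]$ whose total variation in each argument is at most one, for every value of the other argument. Write $N(\eta,\mathcal F,L^2(\mathbb Q))$ for covering numbers.

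**Lemma C.1.** *Let $\pi$ be a probability measure on $(0,1)$. Let $a(z)\in I$ and $k(u,z)$ be measurable, with $|k(u,z)|\le B(z)$. Let $\mathcal F$ consist of the functions*

$$f_A(z)=\int A(u,a(z))\,k(u,z)\,\pi(du),\qquad A\in\mathcal A.$$

*There is a universal constant $c$ such that, for all $\eta\in(0,1]$ and all probability measures $\mathbb Q$ with $0<\|B\|_{\mathbb Q,2}<\infty$,*

$$\log N\big(\eta\|B\|_{\mathbb Q,2},\mathcal F,L^2(\mathbb Q)\big)\le c\,\eta^{-3/2}\log(3/\eta). \tag{C.1}$$

*Proof.* Replacing $k$ by $k/B$ and reweighting $\mathbb Q$ by $B^2$, we may take $B=1$. By the law of large numbers, a finite strictly separated set stays separated under some empirical measure. We may therefore assume that $\mathbb Q$ has finite support, with masses $p_z$.

Fix an integer $m\ge2$ and cut $I$ at the $j/m$ quantiles of $a(z)$. This gives at most $2m$ cells, each of which is a single point or an interval of mass at most $1/m$. Let $a_j$ be the smallest value of $a(z)$ in cell $j$. Write $f_A=f_A^{(1)}+f_A^{(2)}$, where $f_A^{(1)}$ uses $a_j$ in place of $a(z)$ on cell $j$.

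Bounded functions of variation at most one have $L^1(\pi)$ entropy $O(1/\eta)$ (VW, Theorem 2.7.5). Covering each $A(\cdot,a_j)$ separately shows that $\{f_A^{(1)}\}$ has entropy $O(m/\eta)$.

For the second part, take independent standard normal variables $\zeta_z$ and set $\mathbb X_A=\sum_z\sqrt{p_z}\,\zeta_zf_A^{(2)}(z)$. For each $u$, write $A(u,a(z))-A(u,a_j)$ as a sum of increments between successive values of $a$ in the cell. Over all cells, the absolute increments sum to at most one, and single-point cells contribute none. Therefore

$$\sup_A|\mathbb X_A|\le\int\max_j\max_t\Big|\sum_{z:\ a(z)\in\text{cell }j,\ a(z)\ge t}\sqrt{p_z}\,\zeta_z\,k(u,z)\Big|\,\pi(du),$$

where $j$ ranges over the interval cells.

For fixed $u$ and $j$, these are partial sums of independent centered normal variables with total variance at most $1/m$. By Lévy's inequality, their maximum absolute value exceeds $x$ with probability at most $4\exp(-mx^2/2)$. A union bound over $j$ gives $\mathbb E\sup_A|\mathbb X_A|\lesssim\sqrt{(\log m)/m}$.

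Sudakov's inequality states that $\eta\sqrt{\log N(\eta)}\lesssim\mathbb E\sup_A\mathbb X_A$ in the metric of the process (Ledoux and Talagrand, 1991, Theorem 3.18). That metric is the $L^2(\mathbb Q)$ distance, so $\{f_A^{(2)}\}$ has entropy $O\{(\log m)/(m\eta^2)\}$. Add the two bounds and take $m=1+\lceil\eta^{-1/2}\rceil$. ∎

### C.2 Proof of Theorem 5.1

The moment functions are jointly Borel in $(C,z)$, and $\mathcal C$ is a Borel subset of a compact metric space. The measurability conditions of the results cited below therefore hold (VW, Example 2.3.5).

**Part 1: Entropy of the moment functions.** We show that $\{\psi_C\}$ and, given the training data, $\{\hat\psi_C\}$ satisfy (C.1) with a fixed constant and with envelopes bounded in $L^q$ for some $q>2$. This property is preserved by finite sums and by multiplication by a fixed bounded function. It suffices to treat $g$, $d$, $h$, and the $m_j$.

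Set $\theta=0$ if $\gamma<1$, and otherwise take $\theta$ from Assumption 5.1. Let $\pi(du)\propto\{u(1-u)\}^{\theta-\gamma}du$, which can be normalized because $\gamma-\theta<1$.

*The functions $g$ and $d$.* By (B.1), the parts that depend on $C$ are $\int G(u,\alpha)Q'(u)\,du$, with $G=K$ or $G=K_2$. In both cases, the supremum and the variation of $G(u,\cdot)$ on $I$ are $O\{u(1-u)\}$. Also, $G(\cdot,a)$ is a nondecreasing function minus a linear function of slope at most one.

It follows that $G(\cdot,a)$ has supremum and variation $O(2^{-j})$ on $[2^{-j-1},2^{-j}]$, and likewise near one. Hence $A=G/\sqrt{u(1-u)}$ has variation $O(2^{-j/2})$ on these intervals, which is summable. A fixed multiple of $A$ thus lies in $\mathcal A$. The remaining factor $Q'(u)\{u(1-u)\}^{1/2+\gamma-\theta}$ is bounded. Lemma C.1 applies with a constant envelope.

*The function $h$.* Apply Lemma C.1 to the integral in (B.2), with $A$ a fixed multiple of $\sigma$. The envelope is a multiple of $B_\theta(F)$. Represent $Y=Q(U|V)$ with $U$ uniform and independent of $V$. For almost every $u$ with $Q'(u)>0$, we have $1\{Y\le Q(u)\}=1\{U\le u\}$. Therefore $B_\theta(F)\le\{U(1-U)\}^{-\theta}$, which lies in $L^q$ for some $q>2$.

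The two other terms in (B.2) are bounded monotone functions of $\alpha$, multiplied by fixed functions of size $O(1+|Y|)$. Their entropy is $O(1/\eta)$.

By Assumption 5.1(i)–(ii), these arguments also apply to $\hat g$, $\hat d$, and $\hat h$.

*The functions $m_j$ and $\hat m_j$.* These integrate the uniformly bounded classes above against kernels $\nu$ of bounded mass. By Cauchy–Schwarz, their $L^2(\mathbb Q)$ distances are at most a constant times the distances of the integrands under the normalized measure $\int|\nu|(\cdot|x)\,d\mathbb Q$. Since (C.1) holds for every probability measure, it carries over.

**Part 2: Uniform bias and consistency.** We verify the hypotheses of Lemma B.1 uniformly over $\mathcal C$. Definition 5.1 bounds $d(F,\cdot)$ on $I$. Lemma B.2 handles $R_1$ and $\hat h$. Assumption 4.2 handles $R_3$ and $\hat d-d(F,\hat\alpha)$. In case (a), Part 1 of Section B.2 handles the remaining terms.

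In case (b), put $s=\sup_v|\hat\alpha-\alpha|$. Let $T_u$ be the variation of $K_2(u,\cdot)$ on $I\cap[\alpha-s,\alpha+s]$. The density bound gives $\mathbb ET_u\le2MLs\,u(1-u)$. Consequently,

$$\mathbb E|R_2|\le Ms\int\mathbb ET_u\,\omega(u)\,du\lesssim s^2,\qquad \mathbb E|d(F,\hat\alpha)-d|\le M\int\mathbb ET_u\,\omega(u)\,du\lesssim s.$$

Thus (B.4) holds uniformly over $\mathcal C$ in both cases.

**Part 3: The empirical process.** Condition on the training data of fold $k$, and let $\mathbb P_k$ be the empirical measure of that fold. Let $\mathcal F=\{\hat\psi_C-\psi_C:C\in\mathcal C\}$, with an envelope $B\ge1$ bounded in $L^q$. Theorem 2.14.1 of VW and Part 1 give

$$\mathbb E\sup_{\mathcal F}|\mathbb G_kf|\lesssim\mathbb E\big[\mathcal J(t_n)\,\|B\|_{\mathbb P_k,2}\big],\qquad t_n=\frac{\sup_{\mathcal F}\|f\|_{\mathbb P_k,2}}{\|B\|_{\mathbb P_k,2}}, \tag{C.2}$$

where $\mathcal J(t)=\int_0^t\eta^{-3/4}\sqrt{\log(3/\eta)}\,d\eta$.

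Apply (C.2) first to $\{|f|:f\in\mathcal F\}$, using only $t_n\le1$. With Part 2, this gives $\sup_{\mathcal F}\mathbb P_k|f|=o_P(1)$. Interpolating between this bound and $\mathbb P_kB^q=O_P(1)$ gives $t_n=o_P(1)$. By Cauchy–Schwarz and bounded convergence, the right side of (C.2) is $o_P(1)$.

By (B.5), the expansion (4.1) is therefore uniform. A class with a finite uniform entropy integral and a square-integrable envelope is Donsker (VW, Theorem 2.5.2). This applies to $\{\xi_C\}$, because $\tau_C$ is bounded, and proves weak convergence.

**Part 4: The bootstrap.** The argument of Part 3 also applies to the mean-zero class $\{\zeta f:f\in\mathcal F\}$. Together with the consistency of $\bar\varphi$ and the uniform consistency of $\hat\tau_C$, it gives

$$\sup_{C\in\mathcal C}\Big|n^{-1/2}\sum_i\zeta_i\{\hat\xi_C(Z_i)-\xi_C(Z_i)\}\Big|=o_P(1).$$

For a Donsker class, the Gaussian multiplier process converges conditionally, in probability, to the limit of the empirical process (VW, Theorem 2.9.6). The conditional law of the bootstrap supremum therefore converges to the law of $\sup_C|\mathbb G(C)|$. That law is continuous, because $\mathbb G$ is tight, centered, and not identically zero (Tsirel'son, 1975). The coverage statement follows. ∎
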